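# Testing Group Fairness under Optimal Transport Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a sample must be moved to hide an unfair classifier from every statistical audit. An audit compares $m$ groups using $N\ge m$ records, and an adversary who sees the records may move their features at a limited transport cost. For every classifier and every metric, an otherwise detectable disparity $\Delta$ becomes undetectable at the budget $\kappa\,\omega(\Delta)$, up to absolute constant factors in $\Delta$. Here $\omega(\Delta)$ is an optimal partial transport cost that measures the price of removing the disparity, and $\kappa=\min\{1,\Delta\sqrt{N/m}\}$. The model requires only a common upper bound on the feature laws of the groups. Audits that read only the classifier's decisions can be polynomially cheaper to defeat. With a bounded density at the decision boundary, repair costs $\Delta^2$, defeating every audit costs $\kappa\Delta^2$, and defeating every decision-only audit costs $\kappa^2\Delta^2$. In that case the optimum is attained by an explicit test that has finite-sample level under every fair distribution.

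## 1. Introduction

The records used in a fairness audit have often passed through the hands of the party being audited. A small change to an applicant's features can reverse a decision, and a few reversed decisions can change the verdict. An auditor therefore needs to know how much alteration a test can withstand, and which test withstands the most.

Si, Murthy, Blanchet and Nguyen (2021) test group fairness through the cost of transporting the sample to a fair distribution. Since a classifier is discontinuous, a disparity $\Delta$ can be removed by moving a fraction of order $\Delta$ of the records over a distance of order $\Delta$. This quadratic cost produces the $1/N$ rate in their limit theorem. That theorem concerns the null law for a fixed number of criteria and unaltered data, and it leaves two questions open.

The first is what the transport geometry gains. With one criterion, their statistic is asymptotically a multiple of the Wald statistic, which ignores all distances. For smooth scalar moments, Lin et al. (2024) find that projection tests, empirical likelihood and Hotelling's test have the same first-order local power, with differences at order $N^{-1/2}$.

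The second is whether escaping detection costs as much as repair. Fukuchi et al. (2020) and Lafargue et al. (2025) construct fair-looking samples, the latter by transport projections, and study whether particular tests notice. They do not determine the budget needed to defeat the best audit.

We answer both questions. Let $\kappa=\min\{1,\Delta\sqrt{N/m}\}$ be the signal-to-noise ratio of one group. For a detectable disparity it can be as small as $m^{-1/4}$. The following table gives the three costs in terms of two convex transport profiles $I\le\omega$, defined in Section 2.

| Feature laws of the groups | Repair | Defeat every audit | Defeat decision-only audits |
|---|---|---|---|
| Dominated by a given measure | $\omega(\Delta)$ | $\kappa\,\omega(\Delta)$ | $I(\kappa\Delta)$ |
| Bounded density at the boundary | $\Delta^2$ | $\kappa\Delta^2$ | $\kappa^2\Delta^2$ |

Concealment is thus cheaper than repair by the factor $\kappa$. For a decision-only audit, that factor moves inside the profile. The superlinearity behind the $1/N$ rate of Si et al. therefore gives transport-based audits a polynomial advantage over the usual Wald, empirical likelihood and permutation tests.

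The closest statistical results concern replacement of a fraction of the sample. Acharya, Sun and Zhang (2021) found the optimal rate for identity testing on a finite alphabet. Narayanan (2022) and Canonne et al. (2023) treat Gaussian means. The factor $\kappa$ is present in those rates, and we use the reduction of Acharya et al. from lower bounds to couplings of mixtures. In those models every replacement has the same cost, which corresponds to linear profiles and makes the last two columns coincide.

Other related work asks different questions. Chao and Dobriban (2023) study estimation under Wasserstein perturbations, and Ehyaei et al. (2025) bound the worst disparity over a Wasserstein ball. Monteiro Paes et al. (2023) test many groups on clean data. Yan and Zhang (2022) let the audited party change the classifier.

Our contributions are the following.

(1) We construct a test that is valid in finite samples for every classifier and every fair distribution, even after manipulation. It needs only decisions and distances to the boundary (Theorem 1).

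(2) We find the detection boundary $\kappa\,\omega(\Delta)$ for every classifier and metric, with no logarithmic loss (Theorem 2). The lower bound comes from a manipulation whose output has *exactly* the law of a mixture of fair samples. We also find the boundary when group sizes, disparities and geometries differ (Theorem 4).

(3) Under a growth condition on $I$, we find the boundary $I(\kappa\Delta)$ for all decision-only audits (Theorem 3). With smooth densities, the gap is polynomial even for two groups (Corollary 1).

Section 2 describes the model, and Section 3 gives the test and the main theorem. Sections 4 and 5 treat decision-only audits and unequal groups. Section 6 discusses computation and scope. Proofs are in Appendix A.

**Notations.** We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$ and $\nu(f)=\int f\,d\nu$. The type-1 Wasserstein distance is $W_1$, and total variation is $\mathrm{TV}$. The law of $l$ independent $\pm1$ variables with mean $a$ is $P_a^l$.

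## 2. Setting and Preliminaries

Features lie in a Polish metric space $(\mathcal X,\bar c)$. The classifier $\mathcal C:\mathcal X\to\{0,1\}$ is Borel and nonconstant. The distance from $x$ to the opposite decision is
$$d(x)=\inf\{\bar c(x,x'):\mathcal C(x')\ne\mathcal C(x)\}.$$
The variable $U=(A,Y)$ collects the sensitive attributes and the label, and takes values in a finite set $\mathcal U$. The records $(x_i,u_i)$, $i\in[N]$, are independent with law $\mathbb P$. Except in Section 5, we assume $N\ge m\ge2$.

### 2.1. Criteria of Group Fairness

**Definition 1 (Disparity).** A criterion is a map $\phi:\mathcal U\times\mathcal U\to\mathbb R^m$ with $\|\phi(u,u')\|_1\le1$. With $U'$ an independent copy of $U$, the disparity is
$$\operatorname{dis}(\mathbb P)=\big\|\mathbb E[\mathcal C(X)\phi(U,U')]\big\|_1 .$$
We call $\mathbb P$ fair if its disparity is zero.

**Example 1 (Statistical parity).** For $A\in[m]$, take $\phi_j=\frac12(\mathbb I\{a=j\}-\mathbb I\{a'=j\})$. Then
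$$\operatorname{dis}(\mathbb P)=\frac12\sum_j\mathbb P(A=j)\,\big|\mathbb P(\mathcal C=1\mid A=j)-\mathbb P(\mathcal C=1)\big|.$$

**Example 2 (Other notions).** Multiplying this $\phi$ by $\mathbb I\{y=y'=1\}$ gives equal opportunity, and multiplying it by $\mathbb I\{y=y'=0\}$ gives predictive equality. Stacking the two gives equalized odds. For several sensitive attributes, stack their criteria and divide by the number of attributes. This covers all six examples of Si et al. (2021).

### 2.2. Transport Manipulation and Two Cost Profiles

**Definition 2 (Manipulation).** For $\delta>0$, a $\delta$-manipulation replaces the features $x_i$ by $\tilde x_i$ subject to
$$\frac1N\sum_{i\in[N]}\bar c(x_i,\tilde x_i)\le\delta .$$
It may be randomized and may depend on $\mathbb P$ and on the whole sample. The $u_i$ are unchanged.

This is the cost used by Si et al., under which $U$ cannot be moved. We write $W_c$ for the associated transport distance between laws of $(X,U)$.

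Fix $L\ge1$ and probability laws $\mu_0,\mu_1$ with finite first moments, carried by $\{\mathcal C=0\}$ and $\{\mathcal C=1\}$ respectively. Put $\Lambda=L(\mu_0+\mu_1)$. The model $\mathcal M$ consists of all $\mathbb P$ under which every conditional law of $X$ given $U$ is at most $\Lambda$. It limits how much a group can be overrepresented in any part of the feature space. The law of $U$ is arbitrary and unknown.

**Definition 3 (Profiles).** For $t\ge0$, let
$$I(t)=\inf\Big\{\int d\,d\lambda:\ 0\le\lambda\le\Lambda,\ \lambda(\mathcal X)=t\Big\},$$
$$\omega(t)=\inf\Big\{\int\bar c\,d\pi:\ \pi\ge0\text{ has mass }t\text{ and marginals at most }L\mu_1,\ L\mu_0\Big\}.$$

The profile $I$ prices moving mass $t$ just across the boundary, as in the linear program of Si et al. The profile $\omega$ prices matching accepted with rejected applicants. It is an optimal partial transport cost (Caffarelli and McCann, 2010), and its infimum is attained by weak compactness.

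Both profiles are convex, vanish at zero and are finite on $[0,1]$. Also $I\le\omega$. Their dual meaning is the approximation of $\mathcal C$ by Lipschitz functions.

**Proposition 1 (Duality).** *Let $0<\epsilon\le1$ and $h>0$.*

*(a) If $h\le I(\epsilon)/\epsilon$, then $\int(1-d/h)^+\,d\Lambda\le\epsilon$.*

*(b) If $h\le\omega(\epsilon)/\epsilon$, then some $(1/h)$-Lipschitz $f:\mathcal X\to[0,1]$ satisfies $\int|f-\mathcal C|\,d\Lambda\le\epsilon$.*

For $0<\Delta\le1$ we test
$$\mathcal H_0:\operatorname{dis}(\mathbb P)=0\qquad\text{against}\qquad\mathcal H_1:\operatorname{dis}(\mathbb P)\ge\Delta,$$
and we set $\kappa=\min\{1,\Delta\sqrt{N/m}\}$. The risk of a test is the sum of its worst type I and worst type II errors over $\mathbb P\in\mathcal M$ and all $\delta$-manipulations. Let $\mathcal R$ be the infimum of the risk over all randomized tests.

## 3. Test for Manipulated Samples via Optimal Transport

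### 3.1. Lipschitz Formulation of the Statistic

Given functions $\underline f\le\overline f$ with values in $[0,1]$, we define a statistic $S$ in three steps.

*Assignment.* Let $n=\lfloor N/2\rfloor$. Independently for $i\in[n]$, draw $J_i=j\in[m]$ with probability $|\phi_j(u_i,u_{n+i})|$. With the remaining probability, set $J_i=0$ and drop the record. Let $\sigma_i$ be the sign of $\phi_{J_i}(u_i,u_{n+i})$. Let $\underline D_i$ and $\overline D_i$ be the smaller and the larger of $\sigma_i\underline f(x_i)$ and $\sigma_i\overline f(x_i)$.

*Blocks.* For each $j$, list the indices with $J_i=j$ in increasing order and match consecutive ones into disjoint couples, dropping at most one. Collect these couples into blocks of $k=\lceil N/m\rceil$ couples. The last block may be smaller.

*Comparison.* For $\mathbf a,\mathbf b\in[-1,1]^l$, let $V$ and $V'$ be sums of mutually independent $\pm1$ variables with means $a_1,\dots,a_l$ and $b_1,\dots,b_l$ respectively. Define
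$$\Psi(\mathbf a,\mathbf b)=\tfrac12\mathbb E\big[|V+V'|-|V-V'|\big]=\mathbb E\big[\operatorname{sgn}(VV')\min\{|V|,|V'|\}\big].$$
In each block, let $\mathbf a$ list $\underline D_i$ for the first members of the couples, and let $\mathbf b$ list $\overline D_i$ for the second members. Then $S$ is the sum of $\Psi(\mathbf a,\mathbf b)$ over all blocks.

Splitting large cells follows Diakonikolas and Kane (2016). Cancelling bias through differences of absolute values is an idea of Diakonikolas et al. (2021). Here the two halves of a block receive different approximations of the classifier.

The function $\Psi$ is affine in each coordinate, with slope at most one in absolute value. Consequently, if $\underline f$ and $\overline f$ are $(1/h)$-Lipschitz, every $\delta$-manipulation satisfies
$$|S(\tilde x)-S(x)|\le N\delta/h. \tag{1}$$

We write $S_h$ for the statistic built from
$$\underline f_h=\min\{\mathcal C,\ d/h\},\qquad \overline f_h=\max\{\mathcal C,\ 1-d/h\}.$$
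The functions $\underline f_h$ and $1-\overline f_h$ are truncated, rescaled distances to $\{\mathcal C=0\}$ and $\{\mathcal C=1\}$, so they are $(1/h)$-Lipschitz. Moreover, $\underline f_h\le\mathcal C\le\overline f_h$ and $\overline f_h-\underline f_h=(1-d/h)^+$. Under any fair law, $\underline D_i$ has nonpositive mean given $J_i$ and $\overline D_i$ has nonnegative mean. This makes $\mathbb ES_h\le0$ without any density assumption.

For a level $\alpha\in(0,1)$, put $t_i=2^i\sqrt{N\log(2/\alpha)}$ and $h_i=N\delta/t_i$. The test is
$$\text{reject }\mathcal H_0\text{ if }S_{h_i}(\tilde x)>2t_i\text{ for some integer }i\ge0. \tag{2}$$
It depends on neither $\Delta$ nor $\Lambda$.

### 3.2. The Detection Boundary

**Theorem 1 (Level and power).** *For every fair $\mathbb P$, in $\mathcal M$ or not, and every $\delta$-manipulation, test (2) rejects with probability at most $\alpha$.*

*There is an absolute constant $C$ such that the test rejects with probability at least $1-\alpha$, under every $\delta$-manipulation, whenever $\operatorname{dis}(\mathbb P)\ge\Delta$,*
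$$N\Delta^2\ge C\big(\sqrt{m\log(2/\alpha)}+\log(2/\alpha)\big),$$
*and*
$$\mathbb E\big[(1-d(X)/h)^+\mid U\big]\le\Delta/C\quad\text{a.s. for }h=C\delta/(\kappa\Delta). \tag{3}$$
*Condition (3) holds for all $\mathbb P\in\mathcal M$ if $\delta\le\kappa\,I(\Delta/C)$.*

Using the function of Proposition 1(b) in place of $\underline f_h$ and $\overline f_h$ improves $I$ to $\omega$. Our main result states that no audit can do better.

**Theorem 2 (Price of concealment).** *There is an absolute constant $C$ such that the following hold for every $(\mathcal X,\bar c,\mathcal C,\Lambda)$ and every $\Delta\le1/C$.*

*(a) For every criterion, $\mathcal R\le0.1$ if*
$$N\Delta^2\ge C\sqrt m\quad\text{and}\quad\delta\le\kappa\,\omega(\Delta/C).$$

*(b) For statistical parity, $\mathcal R\ge0.9$ if*
$$N\Delta^2\le\sqrt m/C\quad\text{or}\quad\delta\ge\kappa\,\omega(C\Delta).$$
*This remains true if the groups are known to be equally likely and fair samples are never manipulated.*

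Taking $Y\equiv1$ extends (b) to equal opportunity. The profile $\omega$ plays a role similar to the modulus of continuity in linear functional estimation (Donoho, 1994): its primal solution gives the hardest instance, and its dual solution gives the procedure.

### 3.3. The Structure of the Optimal Manipulation

Moving records onto the boundary leaves a visible pile there. An undetectable manipulation has to reproduce the entire law of a fair sample.

For laws $\mu_0,\mu_1,\pi_+,\pi_-$, numbers $w,a\in(0,1]$ and signs $\xi,\zeta$, define
$$\nu_{\xi,\zeta}=(1-w)\Big(\frac{1+\xi a}{2}\mu_1+\frac{1-\xi a}{2}\mu_0\Big)+w\,\pi_\zeta . \tag{4}$$
We call the first term the bulk and the second the layer.

**Proposition 2 (Exact concealment).** *Let the four laws in (4) be arbitrary laws with finite first moments. Draw a uniform sign $\xi$ and then $n$ independent records from $\nu_{\xi,\xi}$. An adversary who knows $\xi$ can transform this sample into one with law $\frac12\nu_{+,-}^{\otimes n}+\frac12\nu_{-,+}^{\otimes n}$, at expected total cost at most*
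$$n\,w\,W_1(\pi_+,\pi_-)\,\min\{1,a\sqrt n\}.$$

To apply this in $\mathcal M$, take $w\le\frac12$ and $a=w/(1-w)$. Let $\pi_+,\pi_-$ be the normalized marginals of an optimal plan for $\omega(2w)$. The bulk and the layer are then each at most $\Lambda/2$, and
$$\nu_{\xi,\zeta}(\mathcal C)=\frac12+\frac w2(\xi+\zeta),\qquad w\,W_1(\pi_+,\pi_-)\le\frac12\,\omega(2w). \tag{5}$$
A group departs from the acceptance rate $\frac12$ when its layer reinforces its bulk. It has rate $\frac12$ when the two cancel.

Repair reverses the layer in every unfair group. The next proposition shows that this is the cheapest repair within the model, up to constants.

**Proposition 3 (Price of repair).** *For statistical parity and $\Delta\le1/12$,*
$$\omega(\Delta/2)\le\inf\{W_c(\mathbb P,\mathbb Q):\mathbb P,\mathbb Q\in\mathcal M,\ \operatorname{dis}(\mathbb P)\ge\Delta,\ \operatorname{dis}(\mathbb Q)=0\}\le\omega(12\Delta).$$

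Concealment needs less. The auditor may see the sign of a layer clearly, but can guess the sign of the bulk only with an advantage of order $\kappa$. Reversing the layer in a suitably chosen fraction of order $\kappa$ of the groups turns the weak positive correlation between the two into the weak negative correlation of a fair population.

## 4. Tests Based on Decisions Alone

Let $\mathcal R^{\rm dec}$ be the infimum of the risk over tests that depend only on $(\mathcal C(\tilde x_i),u_i)_{i\in[N]}$. For $b\in\{0,1\}$, let $q_b$ be the quantile function of $d$ under $\mu_b$, and put $I_b(t)=\int_0^tq_b$.

**Assumption 1 (Balanced polynomial growth).** There are constants $K,r\ge1$ such that $I_b(t)\le K(t/s)^rI(s)$ for $b\in\{0,1\}$ and $0<s\le t\le1$.

**Theorem 3 (Decision-only audits).** *There is a constant $C$ such that the following hold for $\Delta\le1/C$.*

*(a) For every criterion, $\mathcal R^{\rm dec}\le0.1$ if $N\Delta^2\ge C\sqrt m$ and $\delta\le I(\kappa\Delta/C)$. Here $C$ is absolute.*

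*(b) For statistical parity under Assumption 1, $\mathcal R^{\rm dec}\ge0.9$ if $N\Delta^2\le\sqrt m/C$ or $\delta\ge I(C\kappa\Delta)$. Here $C$ depends only on $K$ and $r$.*

We say that a class of tests has *critical budget* $\delta^\star$ if, for some $C$ depending only on the model and all $\Delta\le1/C$, its least risk is:

- at most $0.1$ when $N\Delta^2\ge C\sqrt m$ and $\delta\le\delta^\star/C$;
- at least $0.9$ when $N\Delta^2\le\sqrt m/C$ or $\delta\ge C\delta^\star$.

**Corollary 1.** *Consider statistical parity.*

*(a) Let $\mathcal X$ be a finite-dimensional normed space, and let $\Lambda\{d\le t\}\le Mt$ for all $t>0$. Suppose that, near some boundary point, $\Lambda$ dominates a positive multiple of Lebesgue measure and $\{\mathcal C=1\}$ is the region above a continuous graph. Then the critical budget is $\kappa\Delta^2$, and test (2) with $\alpha=0.05$ attains it. For decision-only tests it is $\kappa^2\Delta^2$.*

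*(b) Let $\mathcal X=[-1,1]$, $\mathcal C(x)=\mathbb I\{x>0\}$ and $0<\beta\le1$. Replace $\mathcal M$ by the model in which every conditional density satisfies $|p(x)-p(x')|\le|x-x'|^\beta$. Then the critical budget is $\kappa\Delta^{(2+\beta)/(1+\beta)}$. For decision-only tests it is $\kappa^2\Delta^2$.*

Case (a) is a uniform counterpart of the density assumption of Si et al. As long as they are below a small constant, the least detectable disparities in this case have the orders
$$\frac{m^{1/4}}{\sqrt N}+\sqrt\delta+\Big(\frac{\delta^2m}{N}\Big)^{1/6}\quad\text{(all tests)},\qquad\frac{m^{1/4}}{\sqrt N}+\sqrt\delta+\Big(\frac{\delta m}{N}\Big)^{1/4}\quad\text{(decisions only)}.$$
At the clean detection threshold, distances to the boundary enlarge the tolerable budget by a factor of order $m^{1/4}$. In case (b) with $m=2$, $\beta=1$ and $\Delta$ of order $N^{-1/2}$, they enlarge it from $N^{-1}$ to $N^{-3/4}$.

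## 5. Test for Groups of Unequal Size and Geometry

Theorem 2 takes the worst case over group sizes and over the location of the disparity. A stratified audit admits an answer for each design.

In stratum $j\in[m]$, draw $n_j\ge2$ records from each of two groups, with feature laws $\nu_j,\nu_j'\le\Lambda_j$. All records are independent. Each $\Lambda_j$ has the form given in Section 2.2 and has its own profile $\omega_j$. For given numbers $\Delta_j\ge0$, test
$$\mathcal H_0:\nu_j(\mathcal C)=\nu_j'(\mathcal C)\ \ \forall j\qquad\text{against}\qquad\mathcal H_1:|\nu_j(\mathcal C)-\nu_j'(\mathcal C)|\ge\Delta_j\ \ \forall j.$$
The adversary may spend a total transport cost $B>0$ in any way. Put $\kappa_j=\min\{1,\Delta_j\sqrt{n_j}\}$ and
$$\Gamma(s)=\sum_{j\in[m]}n_j\kappa_j\min\Big\{\kappa_j\Delta_j^2,\ \frac{\omega_j(s\Delta_j)}{B}\Big\}.$$

**Theorem 4 (Boundary for each design).** *There is an absolute constant $C$ such that, when $\max_j\Delta_j\le1/C$, the least risk is at most $0.1$ if $\Gamma(1/C)\ge C$ and at least $0.9$ if $\Gamma(C)\le1/C$.*

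Each stratum contributes the smaller of its statistical information and its price of concealment in units of $B$. Since $\kappa_j$ increases with $n_j$, the discount on concealment is largest for the smallest groups.

## 6. Computation and Scope

Test (2) uses the same access to the classifier as the projection test, namely the values $\mathcal C(\tilde x_i)$ and $d(\tilde x_i)$. For a block of $l$ couples,
$$\Psi=\sum_{t=0}^{l-1}\big[\Pr(V>t)-\Pr(V<-t)\big]\big[\Pr(V'>t)-\Pr(V'<-t)\big]. \tag{6}$$
The laws of $V$ and $V'$ can be computed by fast polynomial multiplication in $O(l\log^2(2l))$ arithmetic operations. Since $|S_h|\le N/4$, only $O(\log N)$ scales can reject. The total cost is $O(N\log^3N)$ once the $J_i$ are drawn.

We have not optimized the constants or tested the procedure numerically. The results require a metric cost and trusted values of $U$. The lower bounds use disjoint groups, so the upper bounds may be improvable for particular families of heavily overlapping criteria.

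## Appendix A. Proofs

The Hellinger affinity of $P_a^l$ and $P_{-a}^l$ is $(1-a^2)^{l/2}$. Hence, for $a\in[0,1]$,
$$\mathrm{TV}(P_a^l,P_{-a}^l)\le\sqrt{1-(1-a^2)^l}\le\min\{1,a\sqrt l\}. \tag{A.1}$$
We also use the inequality of McDiarmid (1989). If a function of independent variables changes by at most $b_i$ with the $i$th variable, then each one-sided deviation of size $t$ from its mean has probability at most $\exp(-2t^2/\sum b_i^2)$.

The following two lemmas are proved in Appendix A.3.

**Lemma A1.** *For vectors of length $l$, let $H_l(a,b)=\Psi(a\mathbf 1,b\mathbf 1)$. This function is odd in each argument. On $[0,1]^2$ it is nonnegative and nondecreasing in each argument, and*
$$\tfrac29\,la\min\{1,a\sqrt l\}\le H_l(a,a)\le la\min\{1,a\sqrt l\}.$$

**Lemma A2.** *Let $S$ be computed on the unaltered sample. There is an absolute $c_0\in(0,1/8]$ with the following properties, where $T=c_0N\kappa\Delta$.*

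*(i) If $\mathbb P$ is fair and $\underline f\le\mathcal C\le\overline f$, then $\Pr(S>t)\le e^{-t^2/N}$ for all $t>0$.*

*(ii) Suppose that $N\ge4$ and $|\mathbb E[g(X)-\mathcal C(X)\mid U]|\le c_0\Delta$ a.s. for $g=\underline f$ and $g=\overline f$. If $\mathbb P$ is fair, then $\Pr(S>2T)\le e^{-T^2/N}$. If $\operatorname{dis}(\mathbb P)\ge\Delta$, then $\Pr(S\le4T)\le2e^{-T^2/N}$.*

We keep this meaning of $T$ throughout. Note that
$$T^2/N=c_0^2\min\{N\Delta^2,\ N^2\Delta^4/m\}. \tag{A.2}$$

### A.1. Proofs of Sections 2 and 3

**Proof of Proposition 1.** Let $F$ be either profile, and suppose $h\le F(\epsilon)/\epsilon$. Then
$$t-F(t)/h\le\epsilon\quad\text{for all }t\ge0. \tag{A.3}$$
This is clear for $t\le\epsilon$. For $t>\epsilon$, convexity gives $F(t)\ge th$.

For (a), put $t=\Lambda\{d<h\}$. The integral is at most $t-I(t)/h$, and (A.3) applies.

For (b), consider the metric $\min\{1,\bar c/h\}$. Kantorovich–Rubinstein duality (Villani, 2009, Chapter 5) gives a coupling $\pi$ of $(\mu_1,\mu_0)$ and a function $f$, 1-Lipschitz for this metric, such that
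$$\mu_1(f)-\mu_0(f)=\int\min\{1,\bar c/h\}\,d\pi .$$
The oscillation of $f$ is at most one, so we may shift it into $[0,1]$. Then
$$\int|f-\mathcal C|\,d\Lambda=L\big(1-\mu_1(f)+\mu_0(f)\big)=L\int(1-\bar c/h)^+\,d\pi .$$
The restriction of $L\pi$ to $\{\bar c<h\}$ is feasible for $\omega(t)$, where $t$ is its mass. The last expression is therefore at most $t-\omega(t)/h\le\epsilon$. ∎

**Proof of Theorem 1.** By (1), rejection at scale $i$ implies $S_{h_i}(x)>t_i$. Under a fair law, Lemma A2(i) bounds the probability of rejection by $\sum_{i\ge0}(\alpha/2)^{4^i}\le\alpha$.

For power, take $C$ large. The sample size condition gives $N\ge4$ and, by (A.2), $T\ge t_0$. Choose $i$ with $T/2<t_i\le T$. Then $h_i\le2\delta/(c_0\kappa\Delta)\le h$, so (3) implies the hypothesis of Lemma A2(ii) for $S_{h_i}$. With probability at least $1-2e^{-t_0^2/N}=1-\alpha$,
$$S_{h_i}(\tilde x)>4T-t_i>2t_i.$$
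Finally, $\delta\le\kappa I(\Delta/C)$ means $h\le I(\Delta/C)/(\Delta/C)$. Proposition 1(a) then gives (3). ∎

**Proof of Proposition 2.** Give each record a hidden mark $+1$, $-1$ or $*$, according to whether it was generated by $\mu_1$, $\mu_0$ or the layer. The adversary can draw these marks from their conditional law given $\xi$ and the records.

Condition on the set of starred indices, whose law does not depend on $(\xi,\zeta)$. Let $y$ be the vector of the other $l$ marks. Given $\xi$, its law is $p_\xi:=P^l_{\xi a}$.

With probability $(1-p_{-\xi}(y)/p_\xi(y))^+$, the adversary sets $\zeta=-\xi$ and moves each starred record independently through an optimal coupling from $\pi_\xi$ to $\pi_{-\xi}$. Otherwise it sets $\zeta=\xi$ and moves nothing. The joint probability of $(y,\zeta)$ is then
$$\tfrac12\min\{p_\zeta(y),p_{-\zeta}(y)\}+\tfrac12\big(p_{-\zeta}(y)-p_\zeta(y)\big)^+=\tfrac12\,p_{-\zeta}(y).$$
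Given $(y,\zeta)$, the output records are independent with laws $\mu_1$, $\mu_0$ or $\pi_\zeta$, as their marks indicate. Thus $\zeta$ is uniform and, given $\zeta$, the output has law $\nu_{-\zeta,\zeta}^{\otimes n}$.

Given the starred set, the probability of a move is $\mathrm{TV}(p_+,p_-)\le\min\{1,a\sqrt n\}$, by (A.1). A move costs $W_1(\pi_+,\pi_-)$ per starred record on average, and the expected number of starred records is $nw$. ∎

**The family used for lower bounds.** Let the $m$ groups be equally likely and let $Y$ be constant. Call the first $\lfloor m/2\rfloor$ groups *active*, and give them independent uniform signs $\xi_j$. Give the other groups the law $(\mu_0+\mu_1)/2$, whose acceptance rate is $\frac12$.

If all active groups have rate $\frac12$, the population is fair. If they have rates $\frac12+6\Delta\xi_j$, pair each with a different inactive group. The triangle inequality gives
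$$\operatorname{dis}(\mathbb P)\ge\frac{\lfloor m/2\rfloor\,6\Delta}{2m}\ge\Delta .$$
Since $N\ge m$, the group counts $N_j$ satisfy $\mathbb EN_j^2\le2(N/m)^2$ and hence $\mathbb EN_j^{3/2}\le2(N/m)^{3/2}$. Therefore
$$\mathbb E\big[N_j\min\{1,a\sqrt{N_j}\}\big]\le\frac Nm\min\{1,2a\sqrt{N/m}\}. \tag{A.4}$$

Suppose that a transformation with expected cost at most $N\delta/10$ turns the observations from a mixture of unfair laws into observations from a mixture of fair laws. Apply it only when its realized cost is at most $N\delta$. By Markov's inequality, the result is within total variation $0.1$ of the fair mixture. Every test based on those observations then has risk at least $0.9$.

**Proof of Theorem 2.** (a) Put $\epsilon=c_0\Delta$ and $h=\omega(\epsilon)/\epsilon$. For $C\ge1/c_0$ we have $0<\delta\le\kappa\,\omega(\epsilon)$, so $h>0$ and $N\delta/h\le T$. Take $\underline f=\overline f=f$ from Proposition 1(b), and reject when $S(\tilde x)>3T$. By (1) and Lemma A2(ii), the risk is at most $3e^{-T^2/N}$. By (A.2), this is at most $0.1$ for large $C$.

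(b) First suppose that $N\Delta^2\le\sqrt m/C$. We use the standard random-sign argument (Paninski, 2008). Give active group $j$ the law
$$\frac{1+\xi_ja}{2}\mu_1+\frac{1-\xi_ja}{2}\mu_0,\qquad a=12\Delta. \tag{A.5}$$
Compare the resulting mixture with the fair law obtained at $a=0$. Even if the component generating each record is revealed, the chi-square divergence satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{a^2}{m}\sum_{j\text{ active}}\xi_j\xi_j'\Big)^N\le\cosh(Na^2/m)^m\le e^{N^2a^4/(2m)},$$
where $\xi'$ is an independent copy of $\xi$. For large $C$, the total variation distance is at most $0.1$.

Now suppose that $\delta\ge\kappa\,\omega(C\Delta)$. Use the laws in (5) with $w=6\Delta$, so that $a\le12\Delta$. Give active group $j$ the law $\nu_{\xi_j,\xi_j}$. Conditionally on the group labels, apply Proposition 2 independently in each active group. The output has the law of a mixture of fair samples from $\mathcal M$, with active laws $\nu_{\xi_j,-\xi_j}$. By (5) and (A.4), the expected cost is at most
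$$\frac m2\cdot\frac{24\kappa N}{m}\cdot\frac{\omega(12\Delta)}2=6N\kappa\,\omega(12\Delta).$$
By convexity of $\omega$, this is at most $N\delta/10$ when $C\ge720$. ∎

**Proof of Proposition 3.** For the upper bound, take $w=6\Delta$ in (5). Give the active groups the law $\nu_{+,+}$ under $\mathbb P$ and the law $\nu_{+,-}$ under $\mathbb Q$.

For the lower bound, we may assume that $\omega(\Delta/2)>0$ and $W_c(\mathbb P,\mathbb Q)<\infty$. Put $\epsilon=\Delta/2$ and $h=\omega(\epsilon)/\epsilon$. If $\nu,\nu'\le\Lambda$, then $|\nu-\nu'|\le\Lambda$, so Proposition 1(b) gives
$$|\nu(\mathcal C)-\nu'(\mathcal C)|\le\epsilon+W_1(\nu,\nu')/h .$$
The laws $\mathbb P$ and $\mathbb Q$ have the same marginal for $U$. Apply the inequality to their conditional laws, average over $U$, and use $\|\phi\|_1\le1$. This yields $\Delta\le\epsilon+W_c(\mathbb P,\mathbb Q)/h$, which is the claim. ∎

### A.2. Proofs of Sections 4 and 5

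The next lemma is also proved in Appendix A.3.

**Lemma A3.** *Let $0<a\le\frac12$, and let $\nu_\pm$ satisfy $\nu_\pm(\mathcal C)=(1\pm a)/2$. Let $Q(t)$ be the largest value of $\int_0^{\min\{t,1\}}q$, where $q$ ranges over the quantile functions of $d$ under the four laws $\nu_\pm(\cdot\mid\mathcal C=b)$.*

*Draw a uniform sign $\xi$ and $n$ independent records from $\nu_\xi$, and put $Z=\sum_i(2\mathcal C(x_i)-1)$. For every $\eta>0$, an adversary can make the decisions independent fair coins at expected total cost at most*
$$n\min\{Q(a),\ \mathbb EQ(a^2|Z|)\}+n\eta .$$

**Proof of Theorem 3.** (a) Use $\underline f=\overline f=\mathcal C$, and reject when $S(\tilde x)>3T$. Put $\epsilon=\kappa\Delta/C$ and $h=I(\epsilon)/\epsilon>0$. Reversing the decision at $x_i$ costs at least $d(x_i)$. The number of reversed decisions is therefore at most
$$\sum_i(1-d(x_i)/h)^++N\delta/h .$$
By Proposition 1(a), this quantity has mean at most $2N\epsilon$. It exceeds $T$ with probability at most $2/(c_0C)$. Each reversal changes $S$ by at most one. Lemma A2(ii) thus bounds the risk by $3e^{-T^2/N}+4/(c_0C)$, which is at most $0.1$ for large $C$.

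(b) The case $N\Delta^2\le\sqrt m/C$ follows from Theorem 2. Otherwise use the laws (A.5), and apply Lemma A3 in each active group, conditionally on the group labels. With $s=\kappa\Delta$, Assumption 1 gives
$$Q(t)\le K\max\{1,t/s\}^r\,I(s)\quad\text{for all }t\ge0. \tag{A.6}$$

If $\kappa=1$, the expected cost is at most $NQ(12\Delta)+N\eta\le12^rKN\,I(s)+N\eta$.

If $\kappa<1$, let $Z_j$ be the sum of the signed decisions in group $j$. Then $a^2|Z_j|/s=144|Z_j|\sqrt{m/N}$. Given $\xi_j$, the variable $Z_j$ is a sum of $N$ independent variables in $\{-1,0,1\}$. Its variance is at most $N/m$, and its mean has absolute value $aN/m\le12\sqrt{N/m}$. Since $N/m\ge1$, Bernstein's inequality bounds the $2r$th moment of $|Z_j|\sqrt{m/N}$ by a constant depending only on $r$. By (A.6) and the Cauchy–Schwarz inequality,
$$\sum_{j\text{ active}}\mathbb E\big[N_jQ(a^2|Z_j|)\big]\le C'N\,I(s),$$
where $C'$ depends only on $K$ and $r$.

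In both cases $\delta\ge I(Cs)\ge C\,I(s)$ and $\delta>0$. Taking $C$ large and $\eta$ small makes the expected cost at most $N\delta/10$. ∎

**Proof of Corollary 1.** (a) The bound on $\Lambda\{d\le t\}$ gives $\omega(t)\ge I(t)\ge t^2/(2M)$.

Near the specified point, take a slab of height $h$ above a fixed small piece of the graph, and translate it down by $h$. This matches accepted mass of order $h$ with rejected mass at distance $O(h)$. Hence $\omega(t)$, $I_0(t)$ and $I_1(t)$ are $O(t^2)$ for small $t$. They are finite at $t=1$, so the same bound holds on $[0,1]$. Assumption 1 follows with $r=2$, and Theorems 1–3 give the claims.

(b) *Upper bound.* The function $f(x)=\min\{1,(\frac12+x/h)^+\}$ is $(1/h)$-Lipschitz. For $h\le1$ and any admissible density $p$,
$$\Big|\int(f-\mathcal C)\,p\Big|=\Big|\int_0^{h/2}\Big(\frac12-\frac th\Big)\big(p(-t)-p(t)\big)\,dt\Big|\le h^{1+\beta}.$$
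Take $h^{1+\beta}=c_0\Delta$. By (1) and Lemma A2(ii), the test $S(\tilde x)>3T$ tolerates every $\delta\le c_0\kappa\Delta h$.

*Lower bound.* In (4), take $w=\frac12$ and $a=24\Delta$. Let $\mu_1$ and $\mu_0$ have densities $(1+x)/2$ and $(1-x)/2$. Let $\pi_\pm$ have densities
$$\tfrac12\pm h^\beta\psi(x/h),\qquad\text{where }\psi(z)=z(1-|z|)^+\text{ and }h^{1+\beta}=36\Delta .$$
The function $\psi$ is 1-Lipschitz with oscillation $\frac12$. For $\Delta\le1/36$, all four laws $\nu_{\xi,\zeta}$ are therefore admissible. Their acceptance rates are $\frac12+3\Delta(\xi+\zeta)$, and $W_1(\pi_+,\pi_-)\le h^{2+\beta}$. Proposition 2 and (A.4) give exact concealment at expected cost $O(N\kappa h^{2+\beta})$.

For the sample size condition, use the bulk densities $(1\pm24\Delta x)/2$, whose acceptance rates are $\frac12\pm6\Delta$. The chi-square calculation in the proof of Theorem 2 applies with $a=24\Delta$.

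*Decision-only tests.* Admissible densities are bounded by $3$. The model is thus contained in the dominated model with $\Lambda=3\,\mathrm{Leb}$, for which $I(t)=t^2/12$. Theorem 3(a) gives the upper bound. The densities $(1\pm24\Delta x)/2$ have $Q(t)\le2t^2$ for small $\Delta$. They satisfy (A.6), so the proof of Theorem 3(b) gives the lower bound. ∎

**Proof of Theorem 4.** *Upper bound.* Put $\epsilon_j=\Delta_j/C$, and discard the strata with $\omega_j(\epsilon_j)=0$. For the others, let $h_j=\omega_j(\epsilon_j)/\epsilon_j$, and take $f_j$ from Proposition 1(b).

Pair the records of the two groups in stratum $j$ and form the $n_j$ differences $f_j(x)-f_j(x')$. Their mean is within $\epsilon_j$ of $\nu_j(\mathcal C)-\nu_j'(\mathcal C)$. Let $\Psi_j$ be $\Psi$ evaluated on two disjoint sets of $\lfloor n_j/2\rfloor\ge n_j/3$ differences. With $e_j=n_j\kappa_j\Delta_j$, Lemma A1 gives
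$$\mathbb E\Psi_j\le e_j/C\ \text{ under }\mathcal H_0,\qquad\mathbb E\Psi_j\ge e_j/100\ \text{ under }\mathcal H_1 .$$

Use the statistic $\sum_jw_j\Psi_j$, where $w_j=\min\{\kappa_j\Delta_j,\ h_j/(CB)\}$. Writing $\Gamma=\Gamma(1/C)$, we have
$$\sum_jw_je_j=\Gamma,\qquad\sum_jn_jw_j^2\le\Gamma .$$
A manipulation changes the statistic by at most $B\max_jw_j/h_j\le1/C$. By McDiarmid's inequality, a one-sided deviation of size $t$ has probability at most $e^{-t^2/(2\Gamma)}$. Rejecting above $\Gamma/200$ therefore has risk at most $0.1$ when $\Gamma\ge C$ and $C$ is large.

*Lower bound.* Work with each stratum's own $\mu_0$ and $\mu_1$, and let $\nu_j'=(\mu_0+\mu_1)/2$. Let $G$ be the set of strata with $\Delta_j>0$ and $\omega_j(C\Delta_j)/B\le\kappa_j\Delta_j^2$.

For $j\in G$, use (5) with $w=\Delta_j$, and apply Proposition 2. The expected cost is at most
$$\sum_{j\in G}n_j\kappa_j\,\omega_j(2\Delta_j)\le B\,\Gamma(C).$$
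For $j\notin G$, use (A.5) with $a=2\Delta_j$, and move nothing. Relative to $a=0$, such a stratum has
$$1+\chi^2\le\cosh(4n_j\Delta_j^2)\le\exp(8n_j\kappa_j^2\Delta_j^2),$$
because $\cosh z\le\exp(\min\{z,z^2/2\})$ for $z\ge0$.

Abandon the transformation when its cost exceeds $B$. The manipulated mixture is then within total variation $\Gamma(C)+(e^{8\Gamma(C)}-1)^{1/2}$ of a fair mixture. This is at most $0.1$ for large $C$. ∎

### A.3. Proofs of Technical Results

**Proof of Lemma A1.** Let $V$ be the coordinate sum under $P_a^l$, and put
$$g_t(a)=P^l_a(V>t)-P^l_a(V<-t)=P^l_a(V>t)-P^l_{-a}(V>t).$$
This is odd and nondecreasing in $a$. By (6), $H_l(a,b)=\int_0^\infty g_t(a)g_t(b)\,dt$, which proves the qualitative claims.

For $a>0$,
$$\int_0^\infty g_t(a)\,dt=\mathbb EV=la,\qquad3\int_0^\infty t^2g_t(a)\,dt=\mathbb EV^3\le la\,(l^2a^2+3l).$$
The first identity and (A.1) give the upper bound.

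For the lower bound, put $s=(l^2a^2+3l)^{1/2}$. The second relation gives $\int_s^\infty g_t(a)\,dt\le la/3$. By the Cauchy–Schwarz inequality on $[0,s]$, we get $H_l(a,a)\ge(2la/3)^2/s$. Finally, $s\le2\max\{la,\sqrt l\}$. ∎

**Proof of Lemma A2.** Put $p_j=\Pr(J_i=j)$ and $v_j=\mathbb E[\mathcal C(X)\phi_j(U,U')]$. For $p_j>0$, let
$$\theta_j=\mathbb E[\sigma_i\mathcal C(x_i)\mid J_i=j]=v_j/p_j,\qquad a_j=\mathbb E[\underline D_i\mid J_i=j],\qquad b_j=\mathbb E[\overline D_i\mid J_i=j].$$

Given $J=(J_i)_{i\le n}$, the blocks are fixed and their entries are independent. Since $\Psi$ is affine in each entry, a block of $l$ couples with index $j$ has conditional mean $H_l(a_j,b_j)$. Changing one entry changes $S$ by at most $2$. Hence, given $J$, a one-sided deviation of $S$ of size $t$ has probability at most $e^{-t^2/N}$.

In case (i) we have $a_j\le0\le b_j$. Every block has nonpositive mean, and the claim follows.

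For (ii), put $\epsilon=c_0\Delta$. Given $u_i$, the feature $x_i$ is independent of $(J_i,\sigma_i)$. Thus $a_j$ and $b_j$ are within $\epsilon$ of $\theta_j$.

**Step 1: blocks with small means.** There are at most $N/4$ couples. Also $k\le2N/m$, so $\min\{1,2\epsilon\sqrt k\}\le\kappa$. By Lemma A1, the absolute conditional means of all blocks with $|a_j|,|b_j|\le2\epsilon$ sum to at most
$$\frac N4\cdot2\epsilon\kappa=T/2 .$$
Under a fair law this covers every block, which proves the first claim of (ii). Under any law it covers every block with negative mean, since such a block has $a_jb_j<0$ and $|a_j-b_j|\le2\epsilon$.

**Step 2: blocks that carry the disparity.** Suppose that $\sum_j|v_j|\ge\Delta$. Call $j$ *good* if $|\theta_j|\ge\Delta/4$ and $|v_j|\ge\Delta/(4m)$. Since $\sum_jp_j\le1$, we have $\sum_{j\text{ good}}|v_j|\ge\Delta/2$.

For good $j$, the numbers $a_j$ and $b_j$ have the same sign and absolute value at least $\tau_j=|\theta_j|/2$. Let $l_j$ be the number of couples with index $j$, and define
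$$F_j(l)=l\,\tau_j\min\{1,\ \tau_j\sqrt l,\ \tau_j\sqrt k\},\qquad F=\sum_{j\text{ good}}F_j(l_j).$$
If $l_j\le k$, these couples form a single block. Otherwise, full blocks contain at least half of them. In either case Lemma A1 bounds their total conditional mean below by $F_j(l_j)/9$. Together with Step 1, this gives
$$\mathbb E[S\mid J]\ge F/9-T/2. \tag{A.7}$$

**Step 3: the mean of $F$.** Put $\lambda_j=np_j$. Since $n\ge N/3$, every good $j$ satisfies
$$\tau_j\ge\frac\Delta8,\qquad\lambda_j\tau_j=\frac{n|v_j|}2\ge\frac{N\Delta}{24m}.$$

If $\lambda_j\ge8$, Chebyshev's inequality shows that at least $\lambda_j/2$ records have index $j$ with probability at least $\frac12$. On that event $l_j\ge\lambda_j/8$. Both $\tau_j^2\lambda_j$ and $\tau_j^2k$ are at least $N\Delta^2/(192m)$. Hence $\mathbb EF_j(l_j)\ge\lambda_j\tau_j\kappa/640$.

If $\lambda_j<8$, split the $n\ge2$ records into two sets of size at least $n/3$. Each contains a record with index $j$ with probability at least $1-e^{-\lambda_j/3}\ge\lambda_j/10$. Since $F_j(1)=\tau_j^2$ and $N\Delta/m\ge\kappa$,
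$$\mathbb EF_j(l_j)\ge(\lambda_j\tau_j)^2/100\ge\lambda_j\tau_j\kappa/2400 .$$

Now $\sum_{j\text{ good}}\lambda_j\tau_j\ge N\Delta/12$. Thus $\mathbb EF\ge60T$ for a sufficiently small absolute $c_0$.

**Step 4: concentration.** Each $F_j$ is nondecreasing with slope at most $3\tau_j/2\le1$. Changing one $J_i$ raises at most one $l_j$ and lowers at most one, each by at most one. It therefore changes $F$ by at most one. McDiarmid's inequality gives $\Pr(F\le59T)\le e^{-T^2/N}$.

Outside this event, (A.7) gives $\mathbb E[S\mid J]\ge6T$. The conditional deviation bound for $S$ completes the proof. ∎

**Proof of Lemma A3.** Let $y_i=2\mathcal C(x_i)-1$. Let $\rho_i$ be the quantile rank of $d(x_i)$ under $\nu_\xi(\cdot\mid\mathcal C=\mathcal C(x_i))$, randomized at atoms. The $\rho_i$ are independent uniform variables and are independent of $(\xi,y)$. A decision can be reversed at cost at most $d(x_i)+\eta$, by choosing the destination in a countable dense subset of the opposite class. We give two procedures.

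**Procedure 1.** Reverse decision $i$ when $y_i=\xi$ and $\rho_i\le a/(1+a)$. The resulting decisions are independent fair coins. The expected cost is at most $nQ(a)+n\eta$.

**Procedure 2.** The vector $y$ has law $M_a$, where $M_b=\frac12(P_b^n+P_{-b}^n)$. We construct a Markov chain on $\{\pm1\}^n$ whose law at time $s\in[0,a]$ is $M_{a-s}$.

Write $b=a-s$, let $y_{-i}$ omit coordinate $i$, and define
$$\varphi_i(y)=\tfrac14\,y_i\big[P^{n-1}_b(y_{-i})-P^{n-1}_{-b}(y_{-i})\big].$$
Differentiation gives $\frac{d}{ds}M_{a-s}(y)=-\sum_i\varphi_i(y)$. Flipping coordinate $i$ changes the sign of $\varphi_i$. Hence $M_{a-s}$ solves the forward equation of the chain that flips coordinate $i$ at rate $\varphi_i(y)^+/M_b(y)$. At time $a$, this chain is uniform.

Let $z$ be the current coordinate sum. For $b>0$, coordinate $i$ has a positive rate exactly when $y_iz\ge2$. All such coordinates have the same rate, which equals
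$$\frac{R-1}{(1+b)R+1-b},\qquad\text{where }R=\Big(\frac{1+b}{1-b}\Big)^{|z|-1}.$$
This is at most
$$\frac{R-1}{R+1}=\tanh\big((|z|-1)\operatorname{artanh}b\big)\le|z|\,b .$$
Each flip lowers $|z|$ by two without reversing the sign of $z$. Only members of the initial majority can flip, and each flips at most once. Their common accumulated rate is at most $\int_0^a|Z|\,b\,db\le a^2|Z|$.

Realize the chain with the independent exponential clocks $-\log(1-\rho_i)$. A member of the initial majority flips when the accumulated rate reaches its clock. By memorylessness, this construction has the prescribed rates. Every flipped record has $\rho_i\le-\log(1-\rho_i)\le a^2|Z|$. The expected cost is therefore at most
$$\sum_i\mathbb E\big[d(x_i)\,\mathbb I\{\rho_i\le a^2|Z|\}\big]+n\eta\le n\,\mathbb EQ(a^2|Z|)+n\eta .$$
The cheaper of the two procedures proves the lemma. ∎
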